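# A Short Proof of the Approximation Scheme for Lot-sizing with Supplier Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

In lot-sizing with supplier selection, each production lot is bought from capacitated suppliers that charge fixed and variable costs. We give a short, self-contained proof of Klabjan's result that this problem, with nonnegative costs and no backlogging, has a fully polynomial time approximation scheme. The proof consists of one exact dynamic program for rounded costs and a doubling of the rounding unit. We also give a short proof of polynomial solvability when all production capacities are equal and all supplier capacities are equal.

## 1 Introduction

Dynamic programming has been a principal tool for lot-sizing since Wagner and Whitin (1958). With capacities the single-item problem is NP-hard, Florian *et al.* (1980), but Van Hoesel and Wagelmans (2001) showed that it has a fully polynomial time approximation scheme (FPTAS). Such a scheme finds a solution of cost at most $1+\epsilon$ times the optimum, in time polynomial in the input size and $1/\epsilon$.

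Klabjan (2008) added a choice of suppliers to this model. Given periods $T=\{1,\dots,t\}$ and suppliers $N=\{1,\dots,n\}$, lot-sizing with supplier selection (LSSS) is the problem

$$
\begin{aligned}
\min\ \sum_{i\in T}\Big(h_is_i+fp_i\,y_i&+\sum_{j\in N}\big((p_i+c_{ji})w_{ji}+fs_{ji}\,z_{ji}\big)\Big)\\
s_{i-1}+x_i&=d_i+s_i && i\in T\\
x_i&=\textstyle\sum_{j\in N}w_{ji} && i\in T\\
x_i\le C_iy_i,\quad w_{ji}&\le K_{ji}z_{ji} && i\in T,\ j\in N\\
s_0=s_t=0,\quad w,x,s&\ge0,\quad y,z\text{ binary.}
\end{aligned}
$$

In period $i$ we buy $w_{ji}$ units from supplier $j$, produce $x_i$ units, meet the demand $d_i$, and keep a stock of $s_i$ units. The unit costs of buying, producing and holding are $c_{ji}$, $p_i$ and $h_i$. The fixed costs of buying and producing are $fs_{ji}$ and $fp_i$. Demands are positive integers, and capacities are nonnegative integers or infinite. Cost coefficients are nonnegative rationals, which we scale to integers.

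Put $D_i=d_1+\dots+d_i$, $D_0=0$ and $D=D_t$. No feasible quantity exceeds $D$, so we lower every larger capacity to $D$. The problem is feasible exactly when $\sum_{k\le i}\min\{C_k,\sum_jK_{jk}\}\ge D_i$ for all $i$, and we assume this throughout.

A *plan* is an integer vector $\pi=(w,x,s)$ that satisfies the constraints with all $y_i=z_{ji}=1$. For fixed $y,z$, LSSS is a minimum cost flow problem: the $w_{ji}$ flow on parallel arcs from a source to a node $i'$, $x_i$ flows from $i'$ to a demand node $i$, and $s_i$ flows from $i$ to $i+1$. A feasible flow problem with finite integer capacities and integer demands has an integer optimum, see Ahuja *et al.* (1993). Hence LSSS asks for a plan that minimizes

$$
Z(\pi)=\sum_{i\in T}\Big(\sum_{j\in N}g_{ji}(w_{ji})+\bar p_i(x_i)+\bar h_i(s_i)\Big), \tag{1}
$$

where, with $\sigma(0)=0$ and $\sigma(q)=1$ for $q>0$,

$$
g_{ji}(q)=fs_{ji}\,\sigma(q)+(p_i+c_{ji})q,\qquad \bar p_i(q)=fp_i\,\sigma(q),\qquad \bar h_i(q)=h_iq. \tag{2}
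$$

We write $Z^*$ for the minimum and $m=t(n+2)$ for the number of terms in (1).

The main result of Klabjan (2008) is that LSSS has an FPTAS for arbitrary capacities. We prove it as Theorem 3. Klabjan merges the suppliers of a period into one production cost, which is NP-hard to evaluate. His argument then needs three auxiliary recursions for that cost, an approximation of it by the ellipsoid method, a bisection for non-monotone estimates, and a preliminary approximation algorithm for the whole problem. We instead round each of the $m$ terms separately and solve the rounded problem exactly, so none of these steps arises. The same proof covers his intermediate scheme for monotone integer costs that are accessible only through threshold tests. We also reprove his other result, polynomial solvability for equal capacities.

Schemes for lot-sizing with efficiently computable monotone costs were given by Chubanov *et al.* (2006) and simplified by Ng *et al.* (2010). One-period supply problems are treated by Chauhan *et al.* (2005) and Ng *et al.* (2008), and Halman *et al.* (2014) develop a general calculus for approximating monotone dynamic programs. The natural way to apply these tools to LSSS is in two layers: approximate the sourcing costs, and then approximate the lot-sizing problem built on them. Our proof has one layer and invokes no approximation theorem. Paul and Williamson (2020) extend the method of Van Hoesel and Wagelmans to facility location with Monge costs, a model with no capacity or set-up shared by a group of suppliers. Their proof uses an exchange argument and a separate algorithm to estimate the optimum, and our scheme needs neither.

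Section 2 treats equal capacities. Section 3 contains the FPTAS and can be read independently.

## 2 A Polynomial Algorithm for Equal Capacities

In this section $C_i=C$ and $K_{ji}=K$ for all $i$ and $j$. We adapt the fractional period property of Florian and Klein (1971). We then count cumulative production forward or backward from a period with zero stock, an idea of Kırca (1990) that is developed further by Mehiri *et al.* (2026). This gives a single shortest path problem for the whole horizon.

**Definition 1.** *A purchase is partial if $0<w_{ji}<K$. Period $i$ is fractional if $x_i<C$ and $K$ does not divide $x_i$.*

**Lemma 1.** *There is an optimal plan such that (a) each period has at most one partial purchase, and (b) for any fractional periods $i<k$, one of $s_i,\dots,s_{k-1}$ is zero.*

*Proof.* Take the optimal plan with lexicographically smallest $w$, and suppose that (a) or (b) fails. Every fractional period has a partial purchase. So there are distinct partial purchases $w_{ai}$ and $w_{bk}$ such that either $i=k$, or else $i<k$, $x_i,x_k<C$ and $s_i,\dots,s_{k-1}>0$.

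For $\delta=\pm1$, add $\delta$ to $w_{ai}$ and subtract it from $w_{bk}$. If $i<k$, also add $\delta$ to $x_i,s_i,\dots,s_{k-1}$ and subtract it from $x_k$. Both signs give plans. Only positive quantities change, so no new fixed cost arises. The linear costs change by opposite amounts for the two signs, and optimality forces these amounts to be zero. Both plans are therefore optimal, and one of them has a lexicographically smaller $w$, a contradiction. □

**Theorem 1.** *If $C_i=C$ and $K_{ji}=K$ for all $i$ and $j$, then LSSS can be solved in polynomial time, with $O(n^3t^7)$ arithmetic operations.*

*Proof.* The set

$$
G=\{D_u+aC+bK \mid u,a,b\text{ integer},\ 0\le u\le t,\ |a|\le t,\ |b|\le nt\}
$$

has $O(nt^3)$ elements. Take the plan of Lemma 1 and let $V_i=x_1+\dots+x_i$. Let $u\le i\le v$ be the indices nearest to $i$ with $s_u=s_v=0$. Then

$$
V_i=D_u+(x_{u+1}+\dots+x_i)=D_v-(x_{i+1}+\dots+x_v).
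$$

By (b), at most one of the periods $u+1,\dots,v$ is fractional. So one of the two sums in parentheses has all its terms in $\{C,0,K,\dots,nK\}$, and $V_i\in G$.

For $0\le x\le nK$, let $r_i(x)$ be the least value of $\sum_jg_{ji}(w_{ji})$ over purchases that total $x$ and of which at most one is partial. Write $x=qK+\rho$ with $0\le\rho<K$. If $\rho=0$, we use the $q$ suppliers with smallest $g_{ji}(K)$. Otherwise we try each supplier for the $\rho$ units, together with the $q$ cheapest of the others. After sorting the values $g_{ji}(K)$ and forming their prefix sums once per period, this gives $r_i(x)$ in $O(n)$ operations.

Form a network with nodes $(i,V)$, where $0\le i\le t$, $V\in G$ and $V\ge D_i$. Join $(i-1,V)$ to $(i,V')$ if $x=V'-V$ lies between $0$ and $\min\{C,nK\}$, and give this arc the length $r_i(x)+\bar p_i(x)+\bar h_i(V'-D_i)$. Every path from $(0,0)$ to $(t,D)$ yields a plan whose cost is its length, and the plan of Lemma 1 yields a path of length at most $Z^*$. A shortest path therefore solves LSSS. The network is acyclic and has $O(t|G|^2)=O(n^2t^7)$ arcs, each of which takes $O(n)$ operations. □

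## 3 The Approximation Scheme

Capacities are now arbitrary. Three ingredients of the proof are borrowed. Cost rounding goes back to Ibarra and Kim (1975). Indexing inventory levels by a budget is due to Van Hoesel and Wagelmans (2001), whose recursion also relies on the fact that a smaller stock is no more expensive to reach. A rounded dynamic program serves as a test for the right scale in Hassin (1992).

The simplification comes from writing the recursion for *sets* of attainable quantities, one cost term at a time. The recursion then only restates the constraints, and each set turns out to be described by a single integer.

### 3.1 A Scheme for Monotone Costs

We minimize (1) over all plans, without requiring the form (2). The functions $g_{ji}$, $\bar p_i$ and $\bar h_i$ are defined on the integers from $0$ to $K_{ji}$, $C_i$ and $D$, respectively. We assume the following of each of these $m$ functions $f$.

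**Assumption A1.** *The function $f$ is nondecreasing, and its values are nonnegative integers whose encoding length is polynomial in the input size.*

**Assumption A2.** *For $q$ in the domain of $f$ and integers $b\ge0$, $M\ge1$, the test $f(q)\le bM$ can be carried out in time polynomial in $b$, $\log M$ and the input size.*

#### 3.1.1 The Rounded Problem

Fix an integer $M\ge1$. If a variable with cost function $f$ has value $q$, call $\lceil f(q)/M\rceil$ its *charge*. Let $Z_M(\pi)$ be the sum of the $m$ charges of a plan $\pi$. Then $Z_1=Z$ and

$$
Z(\pi)\le M\,Z_M(\pi)\le Z(\pi)+mM. \tag{3}
$$

**Proposition 1.** *Under A1 and A2, given integers $M,L\ge1$, we can find a plan minimizing $Z_M$ if the minimum is at most $L$, and otherwise report failure. This takes $O(mL^2)$ arithmetic operations and $m(L+1)$ bisections, each with $O(\log(D+2))$ tests in which $b\le L$.*

*Proof.* Let $W_{ji}(b)$, $X_i(b)$ and $S_i(b)$ be the sets of values of $w_{ji}$, $x_i$ and $s_i$, within their domains, whose charge is at most $b$. For $l=0,\dots,L$, set $R_{0i}(l)=I_0(l)=\{0\}$ and

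$$
\begin{aligned}
R_{ji}(l)&=\bigcup_{a+b=l}\big(R_{j-1,i}(a)+W_{ji}(b)\big) &&\text{(amount bought, } w_{1i}+\dots+w_{ji}),\\
P_i(l)&=\bigcup_{a+b=l}\big(R_{ni}(a)\cap X_i(b)\big) &&\text{(lot size, } x_i),\\
Q_i(l)&=\bigcup_{a+b=l}\big(I_{i-1}(a)+P_i(b)\big) &&\text{(amount on hand, } s_{i-1}+x_i),\\
I_i(l)&=\bigcup_{a+b=l}\big((Q_i(a)-d_i)\cap S_i(b)\big) &&\text{(closing stock, } s_i).
\end{aligned} \tag{4}
$$

Here $a$ and $b$ are nonnegative integers, and sums and shifts of sets are taken elementwise.

Each line joins two disjoint groups of variables, and either adds their quantities or imposes the one equation that links them. The two groups have total charge at most $l$ exactly when their charges are at most $a$ and $b$ for some $a+b=l$. By induction, each set in (4) consists of the values that the indicated quantity can take when the variables leading to it satisfy their constraints and have total charge at most $l$. In particular, a plan with $Z_M\le l$ exists if and only if $0\in I_t(l)$.

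Call $[q]=\{0,1,\dots,q\}$ a *segment*, with $[q]=\emptyset$ for $q<0$. By A1 the sets $W_{ji}(b)$, $X_i(b)$ and $S_i(b)$ are segments, and by A2 their endpoints can be found by bisection. For $q,r,d\ge0$ we have

$$
\begin{aligned}
[q]\cup[r]&=[\max\{q,r\}],\\
[q]+[r]&=[q+r],\\
([q]-d)\cap[r]&=[\min\{q-d,r\}],
\end{aligned}
$$

and a sum or intersection with an empty operand is empty. Hence every set in (4) is a segment. We store only endpoints, so each of the $O(mL)$ sets takes $O(L)$ operations.

If no $l\le L$ has $0\in I_t(l)$, report failure. Otherwise take the least such $l$ and trace the value $0$ back through (4). To trace a value $v$, choose a term of the union that contains it. At a sum $[q]+[r]$, pass $\min\{v,q\}$ to the first operand and the rest of $v$ to the second. At an intersection, pass $v$ to both operands, so that $Q_i(a)$ receives $v+d_i$. The values that reach the sets $W$, $X$ and $S$ form a plan with $Z_M\le l$. Tracing takes $O(mL)$ operations. □

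#### 3.1.2 The Choice of the Rounding Unit

For $0<\epsilon\le1$, the scheme has three steps.

Step 1) Set $L=m+\lceil 2m/\epsilon\rceil$.

Step 2) Apply Proposition 1 with $M=1,2,4,\dots$ until it returns a plan.

Step 3) Output that plan.

**Theorem 2.** *Under A1 and A2, the scheme stops after $O(\log(Z^*+2))$ rounds and outputs a plan of cost at most $(1+\epsilon)Z^*$. It is an FPTAS for minimizing (1).*

*Proof.* Let $\pi^*$ be an optimal plan. Once $M\ge Z^*$, (3) gives $Z_M(\pi^*)\le1+m\le L$, so the round succeeds. This bounds the number of rounds. Since $L=O(m/\epsilon)$, the running time is polynomial by Proposition 1, A1 and A2.

Suppose that the scheme stops at $M$ with the plan $\pi$. If $M=1$, then $\pi$ is optimal. Otherwise the round with unit $M/2$ failed, and (3) gives

$$
m+\frac{2m}{\epsilon}\le L<Z_{M/2}(\pi^*)\le\frac{2Z^*}{M}+m.
$$

Thus $mM<\epsilon Z^*$. Since $\pi$ minimizes $Z_M$,

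$$
Z(\pi)\le M\,Z_M(\pi)\le M\,Z_M(\pi^*)\le Z^*+mM\le(1+\epsilon)Z^*. \qquad\square
$$

### 3.2 Application to Lot-sizing with Supplier Selection

**Theorem 3.** *LSSS with nonnegative costs and arbitrary production and supplier capacities has an FPTAS. For $0<\epsilon\le1$ it uses $O(n^3t^3\epsilon^{-2}\log(Z^*+2))$ arithmetic operations on integers of polynomial length.*

*Proof.* Each function in (2) has the form $f(q)=\alpha\sigma(q)+\beta q$ on a segment $[U]$, with integers $\alpha,\beta\ge0$. So A1 and A2 hold, and Theorem 2 applies. Setting $y_i=\sigma(x_i)$ and $z_{ji}=\sigma(w_{ji})$ completes the plan to a solution of LSSS with the same cost.

No bisection is needed. The largest $q$ with $f(q)\le bM$ is $0$ if $bM<\alpha$, and otherwise it is $\min\{U,\lfloor(bM-\alpha)/\beta\rfloor\}$, read as $U$ when $\beta=0$. A round therefore takes $O(mL^2)=O(n^3t^3\epsilon^{-2})$ operations. All endpoints are at most $(n+1)D$, and $M\le\max\{1,2Z^*\}$. □

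We close by relating this proof to two intermediate statements of Klabjan (2008).

**Remark 1.** Section 3.1 of that paper gives an FPTAS for lot-sizing without suppliers, when the production and holding costs are monotone, admit threshold tests, and have polynomial constant-factor approximation algorithms. For integer-valued costs this follows from Theorem 2 with $n=1$, $g_{1i}=0$ and $K_{1i}=C_i$. The existence of the approximation algorithms implies the length bound in A1, but we never call them.

Integrality is not among the assumptions listed there, but it is used when the case $M=1$ is declared exact. It cannot be dropped if costs are known only through these tests and estimates. Two alternatives costing $1.1$ and $1.9$ agree on every integer threshold, and the estimate $1$ is within relative error $1/2$ of both.

**Remark 2.** The statement labeled Theorem 1 in that paper is an auxiliary recursion for $\alpha_k(l)$, the largest amount that a budget $lM$ buys from the first $k$ suppliers in one period. We neither use nor reprove it, and as printed it is not an identity. When $c_kK_k+fs_k<M$, it implies $\alpha_k(l)\ge\alpha_{k-1}(l)+K_k$. For two suppliers with $c_k=fs_k=1$ and $K_k=2$, and with $M=4$, this gives $\alpha_2(1)\ge4$, although four units cost $6$. Theorem 3 shows that the approximation result it was meant to support holds in full.

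## References

Ahuja, R., Magnanti, T., and Orlin, J. (1993). *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall.

Chauhan, S., Eremeev, A., Romanova, A., Servakh, V., and Woeginger, G. (2005). Approximation of the supply scheduling problem. *Operations Research Letters*, **33**, 249–254.

Chubanov, S., Kovalyov, M., and Pesch, E. (2006). An FPTAS for a single-item capacitated economic lot-sizing problem with monotone cost structure. *Mathematical Programming*, **106**, 453–466.

Florian, M. and Klein, M. (1971). Deterministic production planning with concave costs and capacity constraints. *Management Science*, **18**, 12–20.

Florian, M., Lenstra, J., and Rinnooy Kan, A. (1980). Deterministic production planning: algorithms and complexity. *Management Science*, **26**, 669–679.

Halman, N., Klabjan, D., Li, C.-L., Orlin, J., and Simchi-Levi, D. (2014). Fully polynomial time approximation schemes for stochastic dynamic programs. *SIAM Journal on Discrete Mathematics*, **28**, 1725–1796.

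Hassin, R. (1992). Approximation schemes for the restricted shortest path problem. *Mathematics of Operations Research*, **17**, 36–42.

Ibarra, O. and Kim, C. (1975). Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM*, **22**, 463–468.

Kırca, Ö. (1990). An efficient algorithm for the capacitated single item dynamic lot size problem. *European Journal of Operational Research*, **45**, 15–24.

Klabjan, D. (2008). Algorithms for lot-sizing with supplier selection. Manuscript, Northwestern University.

Mehiri, E.-M., Absi, N., and Suzanne, E. (2026). Grid theory and polynomiality in dynamic lot-sizing. arXiv:2610.03559.

Ng, C., Kovalyov, M., and Cheng, T. (2008). An FPTAS for a supply scheduling problem with non-monotone cost functions. *Naval Research Logistics*, **55**, 194–199.

Ng, C., Kovalyov, M., and Cheng, T. (2010). A simple FPTAS for a single-item capacitated economic lot-sizing problem with a monotone cost structure. *European Journal of Operational Research*, **200**, 621–624.

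Paul, A. and Williamson, D. (2020). Easy capacitated facility location problems, with connections to lot-sizing. arXiv:2001.02727.

Van Hoesel, C. and Wagelmans, A. (2001). Fully polynomial approximation schemes for single-item capacitated economic lot-sizing problems. *Mathematics of Operations Research*, **26**, 339–357.

Wagner, H. and Whitin, T. (1958). Dynamic version of the economic lot size model. *Management Science*, **5**, 89–96.
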